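\documentclass[12pt,oneside]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Le}{\mathcal{L}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\title{Quasi-Leontief Utility Functions and Strategy-Proof Division: Envy Cycles of Efficient Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} A bundle is an efficient point of a utility function if nothing can be removed from it without loss. We consider domains of continuous monotone utility functions on $\R^m_+$, $m\ge2$, for which every good is indispensable; the domains contain the Leontief functions, and goods can be disposed of. We prove that such a domain admits, for every number of agents, a strategy-proof, Pareto optimal and symmetric division rule that ignores unused goods if and only if agents who hold efficient points never form an envy cycle. The rule can then be chosen group strategy-proof, envy-free and resource monotonic. The quasi-Leontief functions are exactly those that belong to every maximal domain of this kind. For two goods and concave utilities, the condition on unused goods can be dropped if identical agents are given identical bundles. Finally, among the domains of quasi-concave functions that are invariant under changes of units, the quasi-Leontief domain is maximal for strategy-proof, Pareto optimal and individually rational exchange.

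\section{Introduction}

Following Briec, Liang and Horvath \cite{blh}, we call a bundle an efficient point of a utility function if it is minimal in its upper level set, and we call the function quasi-Leontief if the upper level set of each bundle has a least element. We show that efficient points determine when goods can be divided optimally and fairly among agents who may lie about their preferences. Throughout, there are at least two divisible goods, disposal is free, and utility functions are continuous, monotone and zero when some good is missing.

\medskip\noindent
On the classical domain, strategy-proofness and Pareto optimality are incompatible with individual rationality, and also with symmetry. This goes back to Hurwicz \cite{hur}; see Zhou \cite{zhou} for two agents, Serizawa \cite{ser} for any number, and \cite{sch,ju} for much smaller domains. Perfect complements are an exception. Nicol\`o \cite{nic} treated two agents and two goods, and Ghodsi et al.\ \cite{drf} introduced dominant resource fairness for Leontief functions. Li and Xue \cite{lx} constructed group strategy-proof, Pareto optimal, envy-free and resource monotonic rules for generalized Leontief preferences, which are essentially the quasi-Leontief functions of our setting. Recent mechanisms, such as those of \cite{bll,ll}, also assume perfect complements. Maximal domains are known for a single good \cite{cs}. Our question is how much substitution between goods these positive results can tolerate.

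\medskip\noindent
Section \ref{seccyc} introduces the answer. A domain is acyclic if agents who hold efficient points can never be arranged in a circle in which each envies the preceding one. This is equivalent to the existence of one nonlinear tariff under which all the efficient points of all the functions are optimal purchases. For homogeneous functions it is a condition on the cycle products of a max-times matrix.

\medskip\noindent
Section \ref{secrules} contains the main result, Theorem \ref{main}. {\it A domain containing the Leontief functions admits, for every number of agents, a strategy-proof, Pareto optimal and symmetric rule that ignores unused goods if and only if it is acyclic; it then admits a group strategy-proof, Pareto optimal, envy-free and resource monotonic rule.} No convexity, smoothness or homogeneity is assumed. It follows that the quasi-Leontief domain is far from maximal, since any one utility function can be added to it. It is instead the intersection of all the maximal domains.

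\medskip\noindent
To ignore unused goods means that the agents' utilities do not change when goods that were not needed to attain them are withdrawn. This is Nash's independence axiom \cite{nash}. For Pareto optimal rules it follows from resource monotonicity, and it is void for strictly increasing utilities. It is nevertheless a restriction: dominant resource fairness violates it, because it measures bundles in shares of the total supply. We do not know whether it can be removed from Theorem \ref{main} in general.

\medskip\noindent
Section \ref{secfree} gives two results that do not use it. For two goods, two agents and concave utilities, acyclicity of a domain containing the Leontief functions is already forced by strategy-proofness, Pareto optimality and identical bundles for identical agents, Theorem \ref{two}. Theorem \ref{ir} returns to Hurwicz's own conditions, for any number $n\ge2$ of agents and any fixed positive endowments. A domain of quasi-concave functions that contains the quasi-Leontief functions and is invariant under changes of units admits a strategy-proof, Pareto optimal and individually rational rule if and only if it contains nothing else.

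\section{Efficient points and envy cycles}\label{seccyc}

Let $X=\R^m_+$ with $m\ge2$. We write $x\ll y$ if $x_k<y_k$ for all $k$, $\one$ for $(1,\dots,1)$, and $\|\cdot\|$ for the supremum norm. Subscripts of bundles refer to goods. A subset of $X$ is comprehensive if, with each of its points $y$, it contains $[0,y]=\{x\in X:x\le y\}$.

\subsection{Utility functions and their efficient points}

\begin{defn}
A utility function is a continuous function $u:X\to\R_+$ that vanishes on the boundary of $X$ and satisfies $u(x)<u(y)$ whenever $x\ll y$. A point $p\gg0$ is efficient for $u$ if $x\le p$ and $u(x)\ge u(p)$ imply $x=p$. The set of efficient points is denoted by $\E(u)$.
\end{defn}

A utility function is isotone, and it is positive exactly on $\R^m_{++}$. The {\bf Leontief functions} are the functions $\ell_b(x)=\min_k x_k/b_k$, $b\gg0$. They form a subset $\Le$ of the set $\Q$ of quasi-Leontief utility functions. A {\bf domain} is a set of utility functions that contains $\Le$.

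Efficient points are the parsimonious bundles of Gutman and Nisan \cite{gn}, where $(1)$ and $(3)$ of the next lemma essentially appear.

\begin{lem}\label{eff}
Let $u$ be a utility function.\\
$(1)$ If $u(x)\ge c>0$, there is $p\in\E(u)$ with $p\le x$ and $u(p)=c$. If $u(x)>c$, one can take $p\ll x$.\\
$(2)$ Every $p\in\E(u)$ is a limit of efficient points of strictly smaller utility.\\
$(3)$ $u\in\Q$ if and only if $u$ is injective on $\E(u)$. In that case, $p\in\E(u)$ and $u(x)>u(p)$ imply $x\gg p$.
\end{lem}

\pf $(1)$ Choose $\theta\in(0,1]$ with $u(\theta x)=c$, and minimize the sum of the coordinates on the compact set $\{y\in[0,\theta x]:u(y)\ge c\}$.

$(2)$ By $(1)$ there are efficient points below $p$ whose utilities increase strictly to $u(p)$. Each of their cluster points lies below $p$ and has utility $u(p)$, so it is $p$.

$(3)$ By $(1)$, a nonempty set $\{u\ge c\}$, $c>0$, has a least element exactly when there is a single efficient point of utility $c$. The last assertion also follows from $(1)$.\fin

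\subsection{Acyclic domains and tariffs}

\begin{defn}
An envy cycle of a domain $\D$ consists of functions $v_1,\dots,v_r\in\D$ and points $q^s\in\E(v_s)$ such that, with $q^0=q^r$,
\begin{equation}\label{cycle}
v_s(q^{s-1})>v_s(q^s),\qquad s=1,\dots,r.
\end{equation}
The domain is acyclic if it has no envy cycle. A tariff is a function $W:\R^m_{++}\to\R$. It supports $u$ if $p\in\E(u)$ and $u(x)>u(p)$ imply $W(x)>W(p)$.
\end{defn}

The next proof adapts the usual construction of a numerical representation of a strict partial order, see \cite{pel}.

\begin{prop}\label{tariff}
A domain is acyclic if and only if some tariff supports all its members.
\end{prop}

\pf Such a tariff would decrease strictly at each step of an envy cycle, which is impossible.

Conversely, let $\D$ be acyclic. On $\R^m_{++}$ let $\succ$ be the transitive closure of the relation that holds between $y$ and $x$ when $x\in\E(u)$ and $u(y)>u(x)$ for some $u\in\D$. Acyclicity says that $\succ$ is irreflexive. The sets $\{y:y\succ x\}$ are open, and $y\gg x$ implies $y\succ x$ because $x\in\E(\ell_x)$. Let $a^1,a^2,\dots$ be the rational points of $\R^m_{++}$ and put
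\[
W(y)=\sum_{j\,:\,y\succ a^j}2^{-j}.
\]
Suppose $y\succ x$. Every term of $W(x)$ occurs in $W(y)$. Choose $a^j\ll y$ so close to $y$ that $a^j\succ x$. Then $y\succ a^j$, whereas $x\succ a^j$ would give $x\succ x$. Hence $W(y)>W(x)$.\fin

\begin{expl}[Acyclic and cyclic domains]\label{examples}\quad\\ \rm
$\boldsymbol{[1]}$ Let $v$ be any utility function, and let $\D_v$ be the set of utility functions supported by the tariff $v$. It is an acyclic domain. It contains $v$ and, by $(3)$ of Lemma \ref{eff}, all of $\Q$.

\medskip\noindent
$\boldsymbol{[2]}$ A task that can be run with any bundle from a nonempty compact set $K\subset\R^m_{++}$ has the utility function $u_K=\max_{b\in K}\ell_b$. An efficient point $p$ has the form $u_K(p)b$ with $b\in K$. Hence, for $\pi\gg0$, the tariff $x\mapsto\pi\cdot x$ supports every $u_K$ such that $\pi\cdot b$ is constant on $K$. In words, any amount of substitution is allowed between configurations of equal cost.

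\medskip\noindent
$\boldsymbol{[3]}$ Let $K=\{(8,16),(20,10)\}$ and $K'=\{(1,2),(2,1)\}$. The points $(20,10)\in\E(u_K)$ and $(9,18)\in\E(u_{K'})$ form an envy cycle.

\medskip\noindent
$\boldsymbol{[4]}$ Suppose that the members of $\D$ are positively homogeneous, and put
\[
M(u,v)=\sup\{v(b):b\in\E(u),\ u(b)=1\}.
\]
Write $q^s=\lambda_sb^s$ with $v_s(b^s)=1$. Then (\ref{cycle}) reads $\lambda_{s-1}v_s(b^{s-1})>\lambda_s$, and this system has a positive solution exactly when $\prod_sv_s(b^{s-1})>1$. So $\D$ is acyclic if and only if every product $M(v_1,v_2)M(v_2,v_3)\cdots M(v_r,v_1)$ is at most $1$.
\end{expl}

\section{Division rules}\label{secrules}

Let $n\ge2$. An {\bf allocation} of a supply $\omega\gg0$ is a point $(x^1,\dots,x^n)\in X^n$ with $\sum_ix^i\le\omega$. A {\bf rule} on $\D$ assigns an allocation of $\omega$ to each profile $(u_1,\dots,u_n)\in\D^n$ and each supply $\omega$. A vector $(c_1,\dots,c_n)$ is {\bf attainable} if some allocation satisfies $u_i(x^i)\ge c_i$ for all $i$. A rule is
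\begin{itemize}
\item {\bf Pareto optimal} if no allocation is at least as good as the chosen one for all agents and better for one;
\item {\bf strategy-proof} if no agent can gain by reporting another member of $\D$;
\item {\bf group strategy-proof} if no coalition can misreport so that none of its members loses and one gains;
\item {\bf symmetric} if agents with the same function obtain the same utility;
\item {\bf envy-free} if the chosen allocation always satisfies $u_i(x^i)\ge u_i(x^j)$;
\item {\bf resource monotonic} if no agent loses when the supply increases.
\end{itemize}
It {\bf ignores unused goods} if, whenever $0\ll\omega'\le\omega$ and the utility vector chosen for a profile at $\omega$ is attainable at $\omega'$, the same utility vector is chosen at $\omega'$.

\subsection{Rules on acyclic domains}

We raise a common budget as far as the supply permits. This is the egalitarian idea of Pazner and Schmeidler \cite{ps}, which was applied to perfect complements in \cite{drf,gn,lx}.

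\begin{lem}\label{budget}
Fix $\omega$. For each agent $i$ let $(B^i_w)_{w\in\R}$ be a nondecreasing family of nonempty subsets of $X$ such that $w\mapsto\sup_{B^i_w}u\in[0,\infty]$ is continuous for every $u\in\D$. Suppose that, for each profile, there is a largest $w$ such that $(\sup_{B^i_w}u_i)_i$ is attainable, and that the rule gives each agent $i$ a maximizer of $u_i$ on $B^i_w$. Then the rule is Pareto optimal and group strategy-proof at $\omega$.
\end{lem}

\pf Suppose that an allocation $y$ is at least as good as the chosen one for everybody and better for $i$. Then $y^i\gg0$. Sharing a small fraction of $y^i$ among the other agents makes everybody strictly better off than under the rule. By continuity a larger $w$ is attainable, a contradiction.

Let $x$ and $w$ be chosen at the true profile, and $y$ and $w'$ after a misreport by which no member of the coalition loses and a member $i$ gains. Since $y^i\in B^i_{w'}$ and $x^i$ maximizes $u_i$ on $B^i_w$, we have $w'>w$. Each agent outside the coalition therefore maximizes his true function on a set at least as large as before. So $y$ Pareto dominates $x$, which is impossible.\fin

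\begin{prop}\label{suff}
If a tariff $W$ supports all the members of $\D$ then, for every $n$, there is a Pareto optimal, group strategy-proof, envy-free and resource monotonic rule on $\D$.
\end{prop}

\pf Let $B_w$ be the closure of $\{0\}\cup\{x\gg0:W(x)\le w\}$, and let $u^*(w)=\sup_{B_w}u$. Since $W$ supports $u$,
\begin{equation}\label{indirect}
u^*\big(W(p)\big)=u(p)\qquad\hbox{for all }p\in\E(u).
\end{equation}
Thus $u^*:\R\to[0,\sup u]$ is nondecreasing and takes every value in $(0,\sup u)$. It is therefore continuous, even if $W$ is not.

Given a profile and a supply, consider the set of all $w$ such that $(u_i^*(w))_i$ is attainable. It contains $\min_iW(p^i)$ if $p^i\in\E(u_i)$ and $p^i\le\omega/n$. It is bounded above by $W(2\omega)$, and it is closed because the set of allocations is compact. Let $w$ be its largest element. By Lemma \ref{eff} there is an allocation with $u_i(x^i)=u_i^*(w)$ and $x^i\in\E(u_i)\cup\{0\}$ for all $i$. The rule chooses any such allocation.

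We claim that $x^i\in B_w$. This is clear if $x^i=0$. Otherwise $x^i$ is a limit of efficient points $p$ with $u_i(p)<u_i^*(w)$, and these satisfy $W(p)<w$ by (\ref{indirect}).

So Lemma \ref{budget} applies with $B^i_w=B_w$. There is no envy, because all agents maximize over the same set. Resource monotonicity holds because $w$ is nondecreasing in $\omega$.\fin

\subsection{Option sets}\label{subopt}

In this subsection we fix a rule for $n$ agents on a domain $\D$. We assume that it is strategy-proof, Pareto optimal and symmetric, and that it ignores unused goods. We use the method of option sets \cite{bp}. No continuity of the rule is assumed; the continuity we need will be derived.

Write $\ell(x)=\min_kx_k$ for $x\in\R^m$. Agents $2,\dots,n$ always report $\ell=\ell_{\one}$. Let $g(u,\omega)$ be the bundle of agent $1$ when he reports $u$. His {\bf option set} $O(\omega)$ is the closure of $\bigcup_{u\in\D}[0,g(u,\omega)]$. It is a compact comprehensive subset of $[0,\omega]$. Strategy-proofness gives
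\[
V_u(\omega):=\max_{O(\omega)}u=u\big(g(u,\omega)\big),\qquad u\in\D,
\]
and symmetry and Pareto optimality give
\begin{equation}\label{diag}
V_\ell(\omega)=\ell(\omega)/n.
\end{equation}
For $x\in\R^m$ put $h_\omega(x)=\max_{y\in O(\omega)}\ell(y-x)$, a continuous function of $x$, and
\[
\xi_\omega(x)=x+h_\omega(x)\one,\qquad
\sigma_\omega(x)=x+\ell(\omega-x)\one,\qquad
\zeta(\omega)=\xi_\omega(\omega).
\]
On the line $x+\R\one$, the point $\xi_\omega(x)$ is the highest one that lies below a point of $O(\omega)$, and $\sigma_\omega(x)$ is the highest one that lies below $\omega$. Both depend only on the line. For $x\gg0$, the equality $\xi_\omega(x)=x$ says that $x\in O(\omega)$ and that no $y\in O(\omega)$ satisfies $y\gg x$. This is equivalent to $V_{\ell_x}(\omega)=1$.

\begin{lem}\label{reduce}
If $\xi_\omega(x)\gg0$ then $\xi_\omega(x)=\zeta\big(\sigma_\omega(x)\big)$.
\end{lem}

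\pf Let $y=\xi_\omega(x)$ and $\sigma=\sigma_\omega(x)=y+\ell(\omega-y)\one$, so that $y\le\sigma\le\omega$. If agent $1$ reports $\ell_y$, his utility is $1$ and his bundle is at least $y$. The utilities of the others then add up to at most $\ell(\omega-y)$. The same utility vector is therefore attainable at $\sigma$. Since the rule ignores unused goods, $V_{\ell_y}(\sigma)=1$. As $y$ and $\sigma$ are on the same line, $\zeta(\sigma)=y$.\fin

\begin{lem}\label{local}
If $\|\omega-\omega'\|\le\varepsilon$, $\xi_\omega(x)\gg\varepsilon\one$ and $\xi_{\omega'}(x)\gg\varepsilon\one$, then $|h_\omega(x)-h_{\omega'}(x)|\le\varepsilon$.
\end{lem}

\pf The points $\sigma_\omega(x)$ and $\sigma_{\omega'}(x)$ differ by $\eta\one$ for some $0\le\eta\le\varepsilon$. By Lemma \ref{reduce} it suffices to show that
\begin{equation}\label{down}
\zeta(\sigma)\gg\eta\one\quad\Longrightarrow\quad\|\zeta(\sigma-\eta\one)-\zeta(\sigma)\|\le\eta .
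\end{equation}
Let $0\le d\le\eta\one$, with $\ell(d)=0$ and $d\ll\zeta(\sigma)$. The number $\alpha=h_\sigma(\sigma-d)-h_\sigma(\sigma)$ lies in $[0,\eta]$, and $\xi_\sigma(\sigma-d)=\zeta(\sigma)-d+\alpha\one\gg0$. Since $\ell(d)=0$, the highest point below $\sigma$ on the line of $\sigma-d$ is $\sigma-d$ itself. Lemma \ref{reduce} gives
\[
\zeta(\sigma-d)=\zeta(\sigma)-d+\alpha\one .
\]
Apply this first to $\sigma$ and $d=(\eta,0,\dots,0)$, and then to $\sigma-d$ and $d'=\eta\one-d$. The second application is legitimate because $\zeta(\sigma-d)\ge\zeta(\sigma)-d\gg d'$. We get $\zeta(\sigma-\eta\one)=\zeta(\sigma)+(\alpha+\alpha'-\eta)\one$ with $\alpha,\alpha'\in[0,\eta]$, which proves (\ref{down}).\fin

\begin{lem}\label{cont}
$(1)$ If $x\in O(\omega)$, $0<\varepsilon\le\ell(x)/3$ and $\|\omega-\omega'\|\le\varepsilon$, then $x-\varepsilon\one\in O(\omega')$.\\
$(2)$ For every $u\in\D$, $V_u$ is continuous on $\R^m_{++}$.\\
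$(3)$ If $\zeta(\sigma)\gg0$ and $\ell(\omega-\sigma)=0$, then $\zeta(\sigma)\in O(\omega)$.
\end{lem}

\pf $(1)$ Every point $y$ of the segment from $\ell(x)\one$ to $x$ satisfies $y\ge3\varepsilon\one$ and $h_\omega(y)\ge0$. If $h_{\omega'}(y)$ were in $(-2\varepsilon,-\varepsilon)$, then $\xi_\omega(y)\gg\varepsilon\one$ and $\xi_{\omega'}(y)\gg\varepsilon\one$, and Lemma \ref{local} would be contradicted. So $h_{\omega'}$ omits that interval on the segment. By (\ref{diag}), $\ell(x)\le\ell(\omega)/n$ and
\[
h_{\omega'}\big(\ell(x)\one\big)=\ell(\omega')/n-\ell(x)\ge-\varepsilon/n .
\]
By continuity along the segment, $h_{\omega'}(x)\ge-\varepsilon$.

$(2)$ Let $\omega$ and $\omega'$ range over a compact subset of $\R^m_{++}$. The bundles $g(u,\omega)$ are bounded and, by (\ref{diag}), their utilities are bounded away from $0$. So they stay in a compact subset of $\R^m_{++}$. For small $\varepsilon$ and $\|\omega-\omega'\|\le\varepsilon$, $(1)$ gives $V_u(\omega')\ge u(g(u,\omega)-\varepsilon\one)$. The same holds with $\omega$ and $\omega'$ exchanged, and $u$ is uniformly continuous on compact sets.

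$(3)$ Put $x=\zeta(\sigma)$. Cut the segment from $\sigma$ to $\omega$ into steps of length at most $\ell(x)/3$, with endpoints $\omega^0=\sigma,\dots,\omega^N=\omega$. We have $\sigma_{\omega^j}(x)=\sigma$ for all $j$, and $x\in O(\omega^0)$. If $x\in O(\omega^j)$ then $\xi_{\omega^{j+1}}(x)\gg0$ by $(1)$. Lemma \ref{reduce} then gives $\xi_{\omega^{j+1}}(x)=\zeta(\sigma)=x$, so that $x\in O(\omega^{j+1})$.\fin

Say that a bundle $x\gg0$ is {\bf reached at level $\boldsymbol t$}, where $t\ge0$, if $\zeta(x+t\one)=x$. This means that, when the supply is $x+t\one$ and agent $1$ reports $\ell_x$, he obtains $x$ and the others share $t\one$. The next lemma is the central step. It lets agent $1$ follow an edge of an envy cycle while the level rises by an amount that does not depend on $n$.

\begin{lem}\label{step}
Let $x$ be reached at level $t$, and let $v\in\D$ and $q\in\E(v)$ satisfy $v(x)\ge v(q)$. Then $q$ is reached at some level $t'\le t+\max_k(x_k-q_k)$.
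\end{lem}

\pf The number $\mu=\max_k(x_k-q_k)$ is nonnegative, since $v(x)\ge v(q)$. The supply $\omega=q+(t+\mu)\one$ satisfies $\ell(\omega-(x+t\one))=0$. By $(3)$ of Lemma \ref{cont}, $x\in O(\omega)$, and so $V_v(\omega)\ge v(q)$. On the other hand $V_v(q)\le v(q)$. By $(2)$ of Lemma \ref{cont} there is $t'\in[0,t+\mu]$ such that $\omega'=q+t'\one$ satisfies $V_v(\omega')=v(q)$.

Let agent $1$ report $v$ at $\omega'$. Let $g$ be his bundle and $c$ the sum of the utilities of the others. Then $g\le\omega'-c\one$. The others need only $c\one$ to keep their utilities, so Pareto optimality gives
\[
v(\omega'-c\one)=v(g)=v(q).
\]
The point $\omega'-c\one$ lies on the line $q+\R\one$, along which $v$ is strictly increasing, so it equals $q$. Thus $g\le q$, and $g=q$ because $q$ is efficient. Hence $q\in O(\omega')$. No $y\in O(\omega')$ satisfies $y\gg q$, since $V_v(\omega')=v(q)$. Therefore $\zeta(\omega')=q$.\fin

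\subsection{A characterization of the admissible domains}

\begin{thm}\label{main}
Let $\D$ be a set of utility functions that contains the Leontief functions. The following statements are equivalent:\\
$(1)$ $\D$ is acyclic;\\
$(2)$ some tariff supports all the members of $\D$;\\
$(3)$ for every $n\ge2$ there is a Pareto optimal, group strategy-proof, envy-free and resource monotonic rule on $\D$;\\
$(4)$ for infinitely many $n$ there is a Pareto optimal, strategy-proof and symmetric rule on $\D$ that ignores unused goods.\\
Moreover, every rule as in $(3)$ has the properties listed in $(4)$.
\end{thm}

\pf Propositions \ref{tariff} and \ref{suff} give $(1)\Rightarrow(2)\Rightarrow(3)$.

A rule as in $(3)$ is strategy-proof and symmetric. Suppose that the utility vector it chooses at $\omega$ is attainable at $\omega'\le\omega$. The vector chosen at $\omega'$ lies below it by resource monotonicity, and so equals it by Pareto optimality. This proves the last assertion and $(3)\Rightarrow(4)$.

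To prove $(4)\Rightarrow(1)$, take an envy cycle (\ref{cycle}). A change of the units of the goods preserves $\Le$ and all the properties of rules, so we may assume $q^0=q^r=\one$. Choose $\theta\in(0,1)$ with $v_1(\theta\one)\ge v_1(q^1)$, and put $C=\sum_{s=1}^r\|q^s-q^{s-1}\|$. Neither number depends on $n$.

Consider a rule for $n$ agents as in $(4)$. By (\ref{diag}), a bundle $\lambda\one$ is reached at the level $(n-1)\lambda$ and at no other. Start from $\theta\one$ and apply Lemma \ref{step} successively to $(v_1,q^1),\dots,(v_r,q^r)$. We find that $q^r=\one$ is reached at a level at most $(n-1)\theta+C$. Hence $n-1\le(n-1)\theta+C$, that is,
\begin{equation}\label{bound}
n\le1+\frac{C}{1-\theta}.
\end{equation}
So $(4)$ fails.\fin

The proof uses symmetry and the condition on unused goods only at profiles of Leontief functions. For the cycle in $[3]$ of Example \ref{examples} one can take $\theta=8/9$ and $C=22/9$, so (\ref{bound}) excludes every $n\ge24$.

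Call a domain {\bf admissible} if it satisfies the conditions of Theorem \ref{main}.

\begin{cor}\label{maximal}
$(1)$ For every utility function $v$, the domain $\Q\cup\{v\}$ is admissible.\\
$(2)$ If $v$ is strictly increasing in each variable on $\R^m_{++}$, then $\D_v$ is the largest admissible domain that contains $v$.\\
$(3)$ A utility function is quasi-Leontief if and only if it belongs to every maximal admissible domain.
\end{cor}

\pf $(1)$ follows from $[1]$ of Example \ref{examples}.

$(2)$ Here $\E(v)=\R^m_{++}$. If $u\notin\D_v$, there are $p\in\E(u)$ and $x$ with $u(x)>u(p)$ and $v(x)\le v(p)$. For $\theta<1$ close to $1$, the points $p\in\E(u)$ and $\theta x\in\E(v)$ form an envy cycle.

$(3)$ A tariff that supports $\Le$ is strictly increasing for $\ll$, so it supports $\Q$ by $(3)$ of Lemma \ref{eff}. Hence every maximal admissible domain contains $\Q$. If $u\notin\Q$, it has two distinct efficient points $p$ and $q$ of equal utility. Some Cobb--Douglas function $v$ with positive exponents separates them, say $v(q)<v(p)$. For $\lambda>1$ close to $1$ we have $u(\lambda q)>u(p)$ and $v(\lambda q)<v(p)$. So $u$ is not in the maximal admissible domain $\D_v$.\fin

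\section{Rules that may depend on unused goods}\label{secfree}

From now on nothing links the choices that a rule makes at different supplies.

\subsection{Two goods}

Let $m=2$. An {\bf arc} is the graph of a continuous strictly decreasing function on a compact interval of positive length. An arc $B$ {\bf covers} an arc $A$ if $y\gg x$ for some $y\in B$ and $x\in A$. No arc covers itself. The next proof is a variant of the argument of Guibas and Yao \cite{gy} for ordering disjoint plane figures.

\begin{lem}\label{plane}
In a nonempty finite family of pairwise disjoint arcs, some arc is covered by no other.
\end{lem}

\pf Call a point $x$ exposed if no point $y$ of any arc satisfies $y\gg x$. A highest left endpoint is exposed. Among the arcs with an exposed left endpoint choose one, $A$, for which the abscissa $a$ of that endpoint is largest. Let $A$ be the graph of $\alpha$.

Suppose that the graph $B$ of $\beta$, which starts at the abscissa $b$, covers $A$. Then $\beta(s')>\alpha(s)$ for some $s<s'$. If $b\le s$, then $\beta(s)>\alpha(s)$, and by disjointness $\beta>\alpha$ wherever both are defined. If we had $b\le a$, the left endpoint of $A$ would thus not be exposed. So $b>a$. Moreover $(b,\beta(b))\gg x$ for some $x\in A$: take $x=(s,\alpha(s))$ if $b>s$, and a point of abscissa slightly less than $b$ otherwise.

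Among the arcs that cover $A$, now choose $B$ with the highest left endpoint. An arc containing a point $y\gg(b,\beta(b))$ would cover $A$ and have a higher left endpoint. So $(b,\beta(b))$ is exposed, and $b>a$ contradicts the choice of $A$.\fin

For a concave utility function $v$, let $U_v$ be the set of points $z\gg0$ at which all the supergradients of $v$ are strictly positive. It is contained in $\E(v)$, and it is open because the superdifferential is upper semicontinuous with compact values. We write $Dv(z;d)$ for the directional derivative.

\begin{lem}\label{tangent}
Suppose that a domain $\D$ admits a strategy-proof and Pareto optimal rule for two agents that gives identical bundles to agents with the same function. If $v,v'\in\D$ are concave and $z\in U_v\cap U_{v'}$, there is $d\ne0$ such that $Dv(z;\pm d)\le0$ and $Dv'(z;\pm d)\le0$.
\end{lem}

\pf Take $\omega=2z$. Let $O_i(u)$ be the option set of agent $i$ when the other agent reports $u$, defined as in Section \ref{subopt}. Let $F_i(u)$ be the set of points $x\gg0$ of $O_i(u)$ such that no $y\in O_i(u)$ satisfies $y\gg x$. Equivalently, $x\in F_i(u)$ if agent $i$ obtains utility $1$ when he reports $\ell_x$. By strategy-proofness, every strictly positive bundle that he can receive belongs to $F_i(u)$. For $\{i,j\}=\{1,2\}$ we have
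\begin{equation}\label{swap}
x\in F_i(u)\ \hbox{ and }\ \omega-x\in\E(u)\quad\Longrightarrow\quad\omega-x\in F_j(\ell_x).
\end{equation}
Indeed, let $i$ report $\ell_x$ and $j$ report $u$. The bundle of $j$ is at most $\omega-x$. By Pareto optimality it has the same utility as $\omega-x$, so it equals $\omega-x$.

Let $u,u'\in\{v,v'\}$. When both agents report $u$, both receive $z$, because $z\in\E(u)$. Hence $z\in F_i(u)$, and $u\le u(z)$ on $O_i(u)$. Each ray through a point $b\gg0$ meets $F_i(u)$ in the single point $(\max_{O_i(u)}\ell_b)\,b$, which depends continuously on $b$.

Let $x\in F_1(u')$ be close to $z$ and put $y=\omega-x$. Then $y\in U_{u'}$, and two applications of (\ref{swap}) give $y\in F_2(\ell_x)$ and $x\in F_1(\ell_y)$. Let $ty$ be the point of $F_2(u)$ on the ray of $y$. It is close to $z$, so $\omega-ty\in U_u$, and (\ref{swap}) gives $\omega-ty\in F_1(\ell_y)$. Two points of $F_1(\ell_y)$ cannot be ordered by $\ll$, so $t=1$. We have shown that, near $z$, $x\in F_1(u')$ implies $\omega-x\in F_2(u)$. The same holds with the agents exchanged.

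Consequently, every $x\in F_1(v)$ close to $z$ satisfies $x\in O_1(u)$ and $2z-x\in O_2(u)$ for both $u=v$ and $u=v'$. So $u(x)\le u(z)$ and $u(2z-x)\le u(z)$. Let such points $x\ne z$ tend to $z$, and let $d$ be a cluster point of $(x-z)/\|x-z\|$. The conclusion follows because concave functions are Lipschitz near $z$.\fin

\begin{thm}\label{two}
Let $m=2$. Let $\D$ contain the Leontief functions, and let each of its members be a concave or quasi-Leontief utility function. Then $\D$ is acyclic if and only if it admits a strategy-proof and Pareto optimal rule for two agents that gives identical bundles to agents with the same function.
\end{thm}

\pf Let $\D$ be acyclic, and use the rule of Proposition \ref{suff}. The members of $\D$ are quasi-concave, so $u(\omega/2)\ge u^*(w)$ at a profile $(u,u)$. Both agents can therefore be given the same point of $\E(u)\cup\{0\}$.

Conversely, assume that the rule exists and that $\D$ has an envy cycle. By Lemma \ref{eff} there are $p^s\in\E(v_s)$ with $v_s(p^s)=v_s(q^s)$ and
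\begin{equation}\label{chain}
p^s\ll q^{s-1}\qquad\hbox{for all }s.
\end{equation}
Delete the indices for which $p^s=q^s$. This preserves (\ref{chain}), and some index remains because $\ll$ has no cycle. The remaining $v_s$ are not quasi-Leontief, so they are concave.

The lower boundary of $\{v_s\ge v_s(q^s)\}$ between the two efficient points $p^s$ and $q^s$ is a convex arc. All its points except possibly the endpoints lie in $U_{v_s}$, since a supergradient with a zero coordinate would make $p^s$ or $q^s$ strictly worse. Move $p^s$ and $q^s$ slightly towards each other along this arc, preserving (\ref{chain}). They are now the endpoints of a Lipschitz arc $A_s\subset U_{v_s}$ on which $v_s$ is constant.

We show that two of these arcs which meet at a point $z^0$ agree near $z^0$ wherever both are defined. Let them be the graphs of $\gamma$ and $\gamma'$, and let $v$ and $v'$ be their utility functions. Take $z=(\tau,\gamma(\tau))$ in $U_{v'}$, where $\tau$ is an interior point at which $\gamma$ is differentiable. The vector $d$ of Lemma \ref{tangent} is tangent to $\gamma$. Otherwise one of $\pm d$ would point above the graph, and concavity would make the derivative of $v$ in that direction positive. So $v'$ has a nonpositive derivative in both tangent directions. Near $z^0$ the Lipschitz function $\tau\mapsto v'(\tau,\gamma(\tau))$ therefore has derivative zero almost everywhere, and it is constant. The points $(\tau,\gamma(\tau))$ and $(\tau,\gamma'(\tau))$ are then comparable, efficient for $v'$, and of equal utility. Hence they coincide.

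By connectedness, two arcs that meet agree on the whole of their common interval, and their union is an arc. This union again agrees locally with every $A_s$ that it meets. By induction, the connected components of $\bigcup_sA_s$ are pairwise disjoint arcs. Each of them contains some $p^s$, so by (\ref{chain}) each is covered by another. This contradicts Lemma \ref{plane}.\fin

\subsection{Individually rational exchange}

Let $m\ge2$ and $n\ge2$ be arbitrary. Fix endowments $e^1,\dots,e^n\gg0$. Rules are now defined only for the supply $\omega=\sum_ie^i$. A rule is {\bf individually rational} if it always gives $u_i(x^i)\ge u_i(e^i)$. A domain is {\bf unit-free} if, with each $u$, it contains $x\mapsto u(a_1x_1,\dots,a_mx_m)$ for all $a\gg0$. The domain $\Q$ is unit-free and consists of quasi-concave functions.

A {\bf normal} of a quasi-concave utility function $v$ at $x\gg0$ is a probability vector $\pi$ such that $v(y)\ge v(x)$ implies $\pi\cdot y\ge\pi\cdot x$. Normals exist by separation. They have a closed graph over $\R^m_{++}$, as one sees by replacing $y$ with $\lambda y$, $\lambda>1$. Call $x$ smooth if it has only one normal. We use two standard facts about a closed convex set with nonempty interior: the boundary points with a unique supporting hyperplane are dense in the boundary, and the set is the intersection of the supporting half-spaces at those points \cite[Theorems 25.5 and 18.8]{rock}.

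\begin{lem}\label{support}
If $v\notin\Q$ is a quasi-concave utility function, there are a set $J$ of at least two goods and a nonempty open set $U\subset\R^m_{++}$ such that each point of $U$ has a normal with support $J$.
\end{lem}

\pf If the normals at all the smooth points were coordinate vectors, each nonempty upper level set would be a translate of $X$, and $v$ would be in $\Q$. So, if we choose a smooth point whose normal has a support $J$ of the largest size, then $|J|\ge2$. On an open neighbourhood $U$ of that point all the normals are positive on $J$. By maximality, the normals at the smooth points of $U$ vanish outside $J$. Every point of $U$ is a limit of smooth points, so it has a normal that vanishes outside $J$.\fin

\begin{lem}\label{flat}
Suppose that $\D\supset\Q$ admits a strategy-proof, Pareto optimal and individually rational rule. For $i=1,2$ let $v_i\in\D$ be quasi-concave and have a normal with support $J$ at each point of a neighbourhood of $e^i$. Let $\pi^i$ be such a normal at $e^i$. Then $\pi^1=\pi^2$, and $v_1(e^1+\delta)\ge v_1(e^1)$ for every small $\delta$ that vanishes outside $J$ and satisfies $\pi^1\cdot\delta=0$.
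\end{lem}

\pf Choose $\rho>0$ such that $e^i\gg3\rho\one$ for all $i$ and such that the two neighbourhoods contain the closed balls of radius $2\rho$ about $e^1$ and $e^2$. Choose $\eta>0$ such that $\eta\one$ lies below all the endowments and below all the points of the sets $\{g\in[0,\omega]:v_i(g)\ge v_i(e^i)\}$, $i=1,2$. This is possible because these are compact subsets of $\R^m_{++}$.

Let $\delta$ vanish outside $J$, with $\|\delta\|\le\rho$. Put $\delta^1=\delta$, $\delta^2=-\delta$, and $\delta^i=0$ for $i\ge3$. For $t\ge-\rho$ define
\[
c^i_k(t)=e^i_k+\delta^i_k+t\quad(k\in J),\qquad
c^i_k(t)=\eta\,\frac{t+2\rho}{\|\omega\|+2\rho}\quad(k\notin J),
\]
and extend $c^i$ affinely to $[-\rho-1,-\rho]$ with $c^i(-\rho-1)=0$. Call $\max\{t:c^i(t)\le x\}$ the height of $x$ for agent $i$, and let $u_i(x)$ be this height plus $\rho+1$. Then $u_i\in\Q$.

Whenever agent $i$ reports $u_i$, the height of his bundle is at most $\|\omega\|$. By individual rationality it is at least $-\rho$ if $i\le2$, and at least $0$ if $i\ge3$. Let $t_i$ be the heights at the profile $(u_1,\dots,u_n)$. Feasibility in one good of $J$ gives $\sum_it_i\le0$, so
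\begin{equation}\label{sum}
t_1+t_2\le0.
\end{equation}

Now replace $u_1$ by $v_1$. Let $g$ be the bundle of agent $1$ and let $t'_j$ be the heights of the others. With $\one_J$ the indicator vector of $J$, put
\[
\tau=-\sum_{j\ge2}t'_j,\qquad y=\omega-\sum_{j\ge2}c^j(t'_j),\qquad x=e^1+\delta+\tau\one_J .
\]
Then $\tau\le\rho$, $g\le y$ and $x\le y$, and $x$ and $y$ agree on $J$. Pareto optimality and individual rationality give $v_1(y)=v_1(g)\ge v_1(e^1)$. Hence $\pi^1\cdot y\ge\pi^1\cdot e^1$, which yields $\tau\ge-\rho$. So $\|x-e^1\|\le2\rho$, and $v_1$ has a normal $\pi$ with support $J$ at $x$.

We have $\pi\cdot y=\pi\cdot x>0$. If $v_1(y)>v_1(x)$, then $v_1(\theta y)\ge v_1(x)$ for some $\theta<1$, contrary to the definition of $\pi$. Therefore $v_1(x)=v_1(y)=v_1(g)$. It follows that $\pi\cdot g\ge\pi\cdot y$, so $g$ agrees with $y$ on $J$. Since also $g\ge\eta\one$, we get $g\ge c^1(\tau)$. An agent with the function $u_1$ could obtain $g$ by reporting $v_1$, so $t_1\ge\tau$. Thus
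\[
v_1(e^1+\delta+t_1\one_J)\ge v_1(x)\ge v_1(e^1).
\]
In the same way, $v_2(e^2-\delta+t_2\one_J)\ge v_2(e^2)$.

Applying $\pi^1$ and $\pi^2$ and using (\ref{sum}), we obtain
\[
-\pi^1\cdot\delta\le t_1\le-t_2\le-\pi^2\cdot\delta .
\]
So $(\pi^1-\pi^2)\cdot\delta\ge0$ for all small $\delta$ that vanish outside $J$, and $\pi^1=\pi^2$. Consequently $t_1=-\pi^1\cdot\delta$, which proves the second assertion.\fin

\begin{thm}\label{ir}
Fix $n\ge2$ and strictly positive endowments. Let $\D$ be a unit-free set of quasi-concave utility functions that contains $\Q$. There is a strategy-proof, Pareto optimal and individually rational rule on $\D$ if and only if $\D=\Q$. In that case there is one that is group strategy-proof and distributes the whole supply.
\end{thm}

\pf On $\Q$ we use an endowment-specific egalitarian rule of the kind introduced in \cite{lx}, and hand out its surplus. Let $B^i_w=[0,2^we^i]$. The set of $w$ such that $(u_i(2^we^i))_i$ is attainable is closed and bounded above, and it contains $0$. Let $w\ge0$ be its largest element, and let $y^i\le2^we^i$ be the least bundle with utility $u_i(2^we^i)$. Then $\sum_iy^i\le\omega\le\sum_i2^we^i$. Good by good, we can choose $x^i$ with $y^i\le x^i\le2^we^i$ and $\sum_ix^i=\omega$. The bundle $x^i$ maximizes $u_i$ on $B^i_w$, which contains $e^i$. So the rule is individually rational, and Lemma \ref{budget} gives the other properties.

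Conversely, suppose that a rule exists on $\D$ and that $v\in\D\setminus\Q$. Take $J$ and $U$ from Lemma \ref{support}. For $x\in U$ and $i=1,2$, the function
\[
v_{x,i}(y)=v\big(x_1y_1/e^i_1,\dots,x_my_m/e^i_m\big)
\]
belongs to $\D$ and satisfies the hypothesis of Lemma \ref{flat} at $e^i$. A normal $\pi$ of $v$ at $x$ corresponds to a normal of $v_{x,i}$ at $e^i$ proportional to $(\pi_kx_k/e^i_k)_k$.

Fix $v_2=v_{z,2}$ for one $z\in U$, and apply Lemma \ref{flat} with $v_1=v_{x,1}$. For every $x\in U$ and every normal $\pi$ at $x$ with support $J$, we obtain:

\smallskip\noindent
$(a)$ the vector $(\pi_kx_k)_k$ lies on a ray that depends neither on $x$ nor on $\pi$;\\
$(b)$ $v(x+d)\ge v(x)$ for every small $d$ that vanishes outside $J$ and satisfies $\pi\cdot d=0$.

\smallskip\noindent
Since $|J|\ge2$, we can take $d\ne0$ in $(b)$, with $x+d\in U$. Then $\pi$ is also a normal at $x+d$. By $(a)$, the vectors $(\pi_k(x_k+d_k))_k$ and $(\pi_kx_k)_k$ are proportional. Their coordinates have the same sum, so they are equal, and $d=0$. This contradiction completes the proof.\fin

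\end{document}
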